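# An exact multi-step modulus-based matrix splitting method for horizontal linear complementarity problems with the column $\mathcal W$-property

Claude

*Autonomous unpublished manuscript*

**Abstract**
The two-step modulus-based matrix splitting method for horizontal linear complementarity problems of order $n$ is extended to $m$ steps. We ask whether the splittings can be fixed in advance so that one iteration gives the exact solution for every right-hand side and every initial vector. Such splittings are shown to exist if and only if the system matrices have the column $\mathcal W$-property. When the parameter matrix is above an explicit threshold, fewer than $\frac92 n3^n$ steps suffice, whatever the conditioning. The pairs for which two steps suffice are characterized. For a family of diagonally dominant $M$-matrices, every exact rational choice of the splittings and the parameter matrix has encoding length exponential in $n$. All results concern exact arithmetic.

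**Keywords** Horizontal linear complementarity problem · Modulus-based method · Finite termination · Column $\mathcal W$-property

## 1 Introduction

For $A,B\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, a solution of the horizontal linear complementarity problem (HLCP) is a pair $z,r\in\mathbb R^n$ with

$$Az-Br+q=0,\qquad z,r\ge0,\qquad z^Tr=0. \tag{1}$$

The choice $B=I$ gives the linear complementarity problem (LCP). A *column representative* of $\{A,B\}$ is a matrix whose $j$th column is, for each $j$, the $j$th column of $A$ or of $B$. The pair has the *column $\mathcal W$-property* if the determinants of its column representatives are all positive or all negative. This is the condition for (1) to be uniquely solvable for every $q$ [17].

Modulus-based matrix splitting methods were developed by Bai [3] from the modulus algorithm of van Bokhoven [19]. They were carried over to the HLCP by Mezzadri and Galligani [13]; see also [21]. Following Zhang's method for the LCP [20], Zheng and Vong [22] alternated two splittings of each of $A$ and $B$, in order to extract more information from these matrices in each iteration. They proved convergence for $H_+$-matrices whose entries satisfy sign and size relations. Many other variants exist [4, 12]. Their theory gives convergence in the limit, typically under an $H$-matrix, positive definiteness or contraction hypothesis.

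Finite termination is known for methods of another kind. These include the pivoting rules of Murty [14] and Rohn [15], the recent rule of Chen and Xia [7], Newton-type methods for special classes of matrices [6, 9, 18], and the finite versions of the modulus algorithm [11, 19]. All of them inspect the current iterate to decide which linear system to solve next. A splitting method makes no such decisions, since its matrices are chosen before $q$ is known.

In this paper, we follow the idea of [22] to its end. *Can finitely many splittings extract all the information in $A$ and $B$, so that one iteration solves (1) exactly for every $q$ and every initial vector?* For a linear system, one step with the system matrix does this. For the HLCP there are $2^n$ candidate matrices, and a step with a wrong one can move the iterate far from the solution. The piecewise linear solution map can be represented by a ReLU network [2], but this does not answer the question: a splitting step only subtracts a linear function of the residual and stores nothing except the iterate. To our knowledge, the question has not been considered before.

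The multi-step method is formulated in Section 2. In Section 3 we prove the following results.

- For any positive diagonal parameter matrix, exact splittings exist if and only if $\{A,B\}$ has the column $\mathcal W$-property (Theorem 1). No symmetry, definiteness or diagonal dominance is assumed.
- If the parameter matrix is above an explicit threshold, fewer than $\frac92n3^n$ steps suffice (Theorem 2).
- Two steps suffice only for an explicitly described, essentially linear, class of pairs (Theorem 3).
- For some diagonally dominant $M$-matrices, every exact rational choice has exponential encoding length (Theorem 4).

The construction is thus a structural result and is not proposed as a practical solver. Examples are given in Section 4 and conclusions in Section 5.

We use the following notation. The norm $\|\cdot\|$ is the maximum norm, $e$ is the vector of ones, and $e_j$ is the $j$th unit vector. The $j$th columns of $A$ and $B$ are $a_j$ and $b_j$, and $D_A$ is the diagonal part of $A$. Inequalities and absolute values are taken entrywise, and $x^\pm=(|x|\pm x)/2$. A $P$-matrix is a matrix whose principal minors are all positive. For $Z$-, $M$- and $H$-matrices we refer to [5].

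## 2 Multi-step method

Let $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$ be a positive diagonal matrix and let $\gamma>0$. The substitution

$$z=\tfrac1\gamma(|x|+x),\qquad r=\tfrac1\gamma\Omega(|x|-x) \tag{2}$$

is a bijection between the solutions of (1) and those of $(B\Omega+A)x=(B\Omega-A)|x|-\gamma q$; see [13]. Given splittings $A=M_{A_i}-N_{A_i}$ and $B=M_{B_i}-N_{B_i}$, put

$$M_i=M_{B_i}\Omega+M_{A_i},\qquad N_i=N_{B_i}\Omega+N_{A_i}.$$

The matrices $M_i$ are always required to be nonsingular.

**Method 1** [22] Starting from $x^{(0)}\in\mathbb R^n$, solve for $k=0,1,\dots$

$$\begin{cases}M_1x^{(k+\frac12)}=N_1x^{(k)}+(B\Omega-A)|x^{(k)}|-\gamma q,\\ M_2x^{(k+1)}=N_2x^{(k+\frac12)}+(B\Omega-A)|x^{(k+\frac12)}|-\gamma q,\end{cases}$$

and obtain $(z^{(k+1)},r^{(k+1)})$ from $x^{(k+1)}$ by (2).

Allowing $m$ splittings of each matrix gives the method studied here.

**Method 2** (*$m$-step modulus-based matrix splitting method*) Starting from $x^{(0)}\in\mathbb R^n$, solve for $k=0,1,\dots$

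$$M_ix^{(k+\frac im)}=N_ix^{(k+\frac{i-1}m)}+(B\Omega-A)\big|x^{(k+\frac{i-1}m)}\big|-\gamma q,\qquad i=1,\dots,m, \tag{3}$$

and obtain $(z^{(k+1)},r^{(k+1)})$ from $x^{(k+1)}$ by (2).

We call the method *exact* if $(z^{(1)},r^{(1)})$ solves (1) for all $q\in\mathbb R^n$ and all $x^{(0)}\in\mathbb R^n$.

The constant $\gamma$ only rescales $x$, so we take $\gamma=2$. Define

$$f(x)=Ax^+-B\Omega x^-,\qquad F(x)=f(x)+q.$$

The solutions of (1) correspond to the zeros of $F$, and the $i$th step of (3) is

$$x\leftarrow x-R_iF(x),\qquad R_i=2M_i^{-1}. \tag{4}$$

Every nonsingular $R_i$ arises in this way: take $M_{A_i}=R_i^{-1}$ and $M_{B_i}=R_i^{-1}\Omega^{-1}$.

A *schedule* of length $m$ is a sequence $(R_1,\dots,R_m)$ of arbitrary $n\times n$ matrices, applied in this order by (4). It is *nonsingular* if every $R_i$ is nonsingular, and *exact* if its output is a zero of $F$ for every $q$ and every input. The instances of Method 2 are the nonsingular schedules. Singular schedules serve only as a tool. Note that every step fixes every zero of $F$.

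## 3 Termination analysis

For $\delta\in[0,1]^n$, put $\Delta=\operatorname{diag}(\delta)$ and

$$C(\delta)=A\Delta+B\Omega(I-\Delta).$$

For $\delta\in\{0,1\}^n$ these are the column representatives of $\{A,B\Omega\}$, and $f(x)=C(\delta)x$ on the closed orthant containing $2\delta-e$. Replacing $B$ by $B\Omega$ does not affect the column $\mathcal W$-property, so we assume $\Omega=I$ in Lemmas 1–6.

**Lemma 1** [17] *The HLCP (1) has a unique solution for every $q$ if and only if $\{A,B\}$ has the column $\mathcal W$-property. Equivalently, $f$ is a bijection of $\mathbb R^n$ if and only if the pair has this property.*

In this case we write $x^*$ for the zero of $F$. A schedule is *$\varepsilon$-contracting* if, for every $q$ and every input $x$, its output $\hat x$ satisfies $\|\hat x-x^*\|\le\varepsilon\|x-x^*\|$.

**Lemma 2** *Let $L=\|A\|+\|B\|$.*

(i) *For all $x,y$ there is $\delta\in[0,1]^n$ with $f(x)-f(y)=C(\delta)(x-y)$. In particular, $f$ is $L$-Lipschitz.*

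*Suppose in addition that $\{A,B\}$ has the column $\mathcal W$-property.*

(ii) *The determinant of $C(\delta)$ is nonzero and has constant sign on $[0,1]^n$. There is $K$ such that $\|x-y\|\le K\|f(x)-f(y)\|$ for all $x,y$.*

(iii) *If an $\varepsilon$-contracting schedule exists and $\varepsilon'>\varepsilon\geq0$, then there is an $\varepsilon'$-contracting schedule of the same length which is nonsingular and rational.*

*Proof* For (i), choose $\delta_j\in[0,1]$ with $x_j^+-y_j^+=\delta_j(x_j-y_j)$. Then $y_j^--x_j^-=(1-\delta_j)(x_j-y_j)$.

By multilinearity, $\det C(\delta)$ is a convex combination of the determinants of the column representatives. Together with (i) and compactness, this gives (ii).

For (iii), observe that the error $v=x-x^*$ obeys

$$v_i=v_{i-1}-R_i\,g(v_{i-1}),\qquad g(v)=f(x^*+v)-f(x^*), \tag{5}$$

where $g$ is $L$-Lipschitz and $g(0)=0$. Let $\tilde v_i$ be the errors for another schedule $(\tilde R_i)$, with $\tilde v_0=v_0$. Then $\|\tilde v_i\|\le(1+L\|\tilde R_i\|)\|\tilde v_{i-1}\|$ and

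$$\|\tilde v_i-v_i\|\le(1+L\|R_i\|)\|\tilde v_{i-1}-v_{i-1}\|+L\|\tilde R_i-R_i\|\,\|\tilde v_{i-1}\|.$$

Hence $\|\tilde v_m-v_m\|\le(\varepsilon'-\varepsilon)\|v_0\|$ for all $x^*$ and $v_0$, provided each $\tilde R_i$ is close enough to $R_i$. The nonsingular rational matrices are dense, and (iii) follows. □

We first treat $q=0$. The solution is then $x^*=0$, which lies on the boundary of every orthant, so closeness to the solution gives no information about the signs of the iterate. The idea is to fold the whole space into a single orthant.

**Lemma 3** *Let $\{A,B\}$ have the column $\mathcal W$-property and let $q=0$. There is a nonsingular schedule of length at most $3n$ that maps every $x\in\mathbb R^n$ to $0$. It can be chosen rational if $A$ and $B$ are rational.*

*Proof* The factor $B^{-1}$ can be absorbed into the matrices $R_i$. We may therefore assume that $f(x)=Px^+-x^-$, where $P=B^{-1}A=(p_{ij})$ is a $P$-matrix.

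If $P$ is diagonal, apply $R=\operatorname{diag}(1/\min\{1,p_{jj}\})$ twice. This step sends $x_j$ to $(1-p_{jj})x_j^+\le0$ if $p_{jj}\ge1$, and to $(p_{jj}^{-1}-1)x_j^-\ge0$ otherwise. In both cases its square is zero.

If $P$ is not diagonal, we may assume $p_{21}\ne0$ after a symmetric permutation. Call a map

$$x\mapsto\theta x-Rf(x),\qquad \theta\ge0,\quad R\in\mathbb R^{n\times n},$$

a *generalized step*. Generalized steps are continuous and positively homogeneous.

Identify $\mathbb R^d$ with $U_d=\operatorname{span}\{e_1,\dots,e_d\}$. For $x\in U_d$, let $f^{[d]}(x)\in U_d$ consist of the first $d$ components of $f(x)$. The leading principal submatrices of $P$ are $P$-matrices, so $f^{[d]}$ is a bijection of $U_d$ by Lemma 1. For $2\le d\le n$, we construct three generalized steps whose composition maps $U_d\setminus\{0\}$ into $U_{d-1}\setminus\{0\}$.

*First step.* Let

$$\varphi(x)=x-2\Big(f(x)_1-\frac{p_{11}}{p_{21}}f(x)_2\Big)e_1.$$

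This map changes only the first component, and $\varphi(te_1)=|t|e_1$ for all $t\in\mathbb R$. Hence the cone $Z=\varphi(U_d\setminus\{0\})$ lies in $U_d\setminus\{0\}$ and does not contain $-e_1$.

*Second step.* Since $f^{[d]}$ is injective and fixes $-e_1$, the cone $Y=f^{[d]}(Z)$ does not contain $-e_1$. It is generated by a compact set that does not contain $0$, namely the image of the unit sphere of $U_d$. Therefore $Y$ misses a neighborhood of $-e_1$, and we can choose $y\in U_d\setminus Y$ linearly independent of $e_1$.

Let $u\in U_d$ solve $f^{[d]}(u)=e_1$. Then $u$ is also linearly independent of $e_1$. Indeed, $f^{[d]}(te_1)$ has second component $tp_{21}\ne0$ if $t>0$, and equals $te_1$ if $t\le0$.

Choose an invertible linear map $T$ of $U_d$ with $Te_1=e_1$ and $Ty=u$. The map $\psi(x)=Tf^{[d]}(x)$ is the restriction to $U_d$ of a generalized step with $\theta=0$. The cone $\psi(Z)=TY$ contains no nonnegative multiple of $u$ or of $-e_1$.

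*Third step.* Let $\chi(x)=(f(x)_2,\dots,f(x)_d,0,\dots,0)^T\in U_{d-1}$. For $x\in U_d$, we have $\chi(x)=0$ exactly when $f^{[d]}(x)$ is a multiple of $e_1$. This happens exactly when $x$ is a nonnegative multiple of $u$ or of $-e_1$. So $\chi$ does not vanish on $\psi(Z)$, as required.

Applying these steps for $d=n,\dots,2$ maps $\mathbb R^n\setminus\{0\}$ into $U_1\setminus\{0\}$. One more application of $\varphi$ gives a positive multiple of $e_1$, and then $x\mapsto f(x)_1e$ gives a positive multiple of $e$. Thus a composition of $3n-1$ generalized steps maps the unit sphere into the open positive orthant.

By compactness, this remains true under small changes of the parameters $(\theta_i,R_i)$. We may therefore assume that each $\theta_i$ is positive, each $R_i$ is nonsingular, and all of them are rational. By homogeneity, the nonsingular schedule $(R_i/\theta_i)_{i=1}^{3n-1}$ maps every $x\neq0$ into the positive orthant. There $f(x)=Px$, so a last step with $R=P^{-1}$ gives $0$. □

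The next lemma turns approximate solution into exact solution.

**Lemma 4** *Let $\{A,B\}$ have the column $\mathcal W$-property. There are $\varepsilon>0$ and nonsingular schedules $\mathcal H_0,\dots,\mathcal H_n$, of total length at most $3n3^n$, such that*

$$(\mathcal H_n,\ \mathcal Q,\ \mathcal H_{n-1},\ \mathcal Q,\ \dots,\ \mathcal H_1,\ \mathcal Q,\ \mathcal H_0) \tag{6}$$

*is exact for every $\varepsilon$-contracting schedule $\mathcal Q$. The $\mathcal H_k$ can be chosen rational if $A$ and $B$ are rational.*

*Proof* For $\sigma\in\{-1,0,1\}^n$, define

$$f_\sigma(v)=\sum_{\sigma_j=0}(a_jv_j^+-b_jv_j^-)+\sum_{\sigma_j=1}a_jv_j+\sum_{\sigma_j=-1}b_jv_j,$$

where, in this formula, $v_j$ is the $j$th component of $v$. The map $f_\sigma$ is $L$-Lipschitz. It is the map $f$ of a pair whose column representatives are among those of $\{A,B\}$, so Lemma 3 applies to it.

Let $\mathcal H_k$ be the concatenation of the schedules given by Lemma 3 for all $\sigma$ with exactly $k$ zero entries. For each such $\sigma$, the steps $v\leftarrow v-Rf_\sigma(v)$ of $\mathcal H_k$ send every $v$ to $0$. The reason is that one block of $\mathcal H_k$ does so, and the later steps fix $0$. Put

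$$\Lambda=2\prod_R(1+L\|R\|),\qquad\varepsilon=\Lambda^{-2},$$

where the product runs over all steps of $\mathcal H_0,\dots,\mathcal H_n$.

Fix $q$. Let $\eta_1\le\dots\le\eta_n$ be the absolute values of the components of $x^*$, and put $\eta_0=0$, $\eta_{n+1}=\infty$. We claim that the errors $v_0$ before and $v_{\rm out}$ after $\mathcal H_k$ satisfy

$$\Lambda\|v_0\|\le\eta_{k+1}\quad\Longrightarrow\quad\|v_{\rm out}\|\le\Lambda\eta_k. \tag{7}$$

Let $\sigma_j=0$ at $k$ indices where $|x_j^*|$ is smallest. At the other indices, choose $\sigma_j=\pm1$ with $\sigma_jx_j^*=|x_j^*|$. By (5), every error $v$ occurring during $\mathcal H_k$ satisfies $\|v\|\le\Lambda\|v_0\|\le\eta_{k+1}$. Hence the $j$th components of $x^*$ and $x^*+v$ lie in the same closed half-line, that of $\sigma_j$, whenever $\sigma_j\neq0$.

Let $\xi$ and $w$ be obtained from $x^*$ and $v$ by setting these components to zero. Then

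$$\|g(v)-f_\sigma(v)\|=\|f(\xi+w)-f(w)-f(\xi)\|\le2L\|\xi\|=2L\eta_k.$$

Run $\mathcal H_k$ from $v_0$ once with $g$ and once with $f_\sigma$, and let $d_i$ be the distance between the two trajectories after $i$ steps. Then $d_0=0$ and

$$d_i+2\eta_k\le(1+L\|R_i\|)(d_{i-1}+2\eta_k).$$

The second trajectory ends at $0$, which proves (7).

The hypothesis of (7) holds trivially for $k=n$. If it holds for some $k\ge1$, then the error after $\mathcal H_k$ and $\mathcal Q$ is at most $\varepsilon\Lambda\eta_k=\eta_k/\Lambda$, so it holds for $k-1$. For $k=0$, (7) gives $v_{\rm out}=0$. □

It remains to construct $\mathcal Q$, which we do by eliminating variables. Let $\{A,B\}$ have the column $\mathcal W$-property. Write $x=(\bar x,t)$ and $x^*=(\bar x^*,t_*)$, where $t$ and $t_*$ are the last components. A bar over a matrix denotes its first $n-1$ columns.

Fix $c\in\{a_n,b_n\}$. Choose a surjection $\Pi:\mathbb R^n\to\mathbb R^{n-1}$ with kernel $\mathbb Rc$, and a vector $h$ with $h^Tc=1$. We call $\{\Pi\bar A,\Pi\bar B\}$ the *reduced pair* for $c$. For every $n\times(n-1)$ matrix $X$,

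$$\det(\Pi X)=\det\begin{pmatrix}\Pi\\h^T\end{pmatrix}\det[X,\ c], \tag{8}$$

so the reduced pair has the column $\mathcal W$-property.

Suppose that the reduced pair has an exact schedule $(R_i)$. For $n=1$ this is the empty schedule. The steps with matrices $\binom{R_i\Pi}{0}$ leave $t$ unchanged. They act on $\bar x$ as the schedule $(R_i)$ for the right-hand side $\Pi(a_nt^+-b_nt^-+q)$, and so they produce a point with $\Pi F(x)=0$. We call this the *$c$-elimination*.

After it, $F(x)=sc$ with $s=h^TF(x)$. By Lemma 2(i), there is a matrix $C=C(\delta)$ with

$$C(x-x^*)=\bar C(\bar x-\bar x^*)+(t^+-t_*^+)a_n-(t^--t_*^-)b_n=sc. \tag{9}$$

A further step with matrix $\theta e_nh^T$ replaces $t$ by $t-\theta s$. We call it the *$\theta$-correction*.

**Lemma 5** *Let $\{A,B\}$ have the column $\mathcal W$-property, and suppose that the reduced pair for $a_n$ has an exact schedule. Then $\{A,B\}$ has an $\varepsilon$-contracting schedule for every $\varepsilon>0$.*

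*Proof* Take $c=a_n$ and apply $\det[\bar C,\ \cdot\ ]$ to (9). This gives $s=\mu(t-t_*)$ with $\mu=\det C/\det[\bar C,a_n]$. By Lemma 2(ii), $\mu$ lies in an interval $[\mu_0,\mu_1]\subset(0,\infty)$ that depends only on $A$ and $B$.

An elimination followed by the $\mu_1^{-1}$-correction therefore multiplies $|t-t_*|$ by at most $\varrho=1-\mu_0/\mu_1<1$. After $k$ such rounds and one more elimination,

$$\|x-x^*\|\le K\|F(x)\|\le K\mu_1\|a_n\|\varrho^k\|x^{(0)}-x^*\|.$$

It suffices to take $k$ large. □

The number of rounds in Lemma 5 depends on the matrices. Three rounds are enough under the following condition:

**(D)** Replacing $a_j$ by $b_j$ in a column representative never decreases the absolute value of the determinant.

**Lemma 6** *If $\{A,B\}$ has the column $\mathcal W$-property and satisfies (D), then it has an exact, possibly singular, schedule of length $\ell_n=\frac32(3^n-1)$.*

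*Proof* We use induction on $n$, with $\ell_0=0$. By (8), both reduced pairs satisfy (D), so both eliminations are available with length $\ell_{n-1}$. Call the $c$-elimination followed by the $1$-correction a *$c$-move*. We show that a $b_n$-move, an $a_n$-move and a $b_n$-move, in this order, form an exact schedule. Its length is $3(\ell_{n-1}+1)=\ell_n$.

In (9), put $\kappa=\det[\bar C,b_n]/\det[\bar C,a_n]$. This number may change from one move to the next, but multilinearity and (D) always give $\kappa\ge1$. Applying $\det[\bar C,\ \cdot\ ]$ to (9), we obtain

$$s=\begin{cases}(t^+-t_*^+)-\kappa(t^--t_*^-),&c=a_n,\\ \kappa^{-1}(t^+-t_*^+)-(t^--t_*^-),&c=b_n.\end{cases}$$

The two moves therefore act on $t$ as follows:

$$\begin{aligned}a_n\text{-move:}&\quad t\leftarrow t_*^++(\kappa-1)t^--\kappa t_*^-,\\ b_n\text{-move:}&\quad t\leftarrow(1-\kappa^{-1})t^++\kappa^{-1}t_*^+-t_*^-.\end{aligned}$$

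Let $t_*\ge0$. The first move gives $t\ge0$, and the second then gives $t=t_*$. In the third move $s=0$, so the elimination ends at a zero of $F$.

Let $t_*<0$. The first move gives $t\ge t_*$, and hence $t^-\le t_*^-$. The second then gives $t\le-t_*^-=t_*$. In the third move $s=t-t_*$, and (9) reduces to $\bar C(\bar x-\bar x^*)=0$. Thus $\bar x=\bar x^*$, and the correction sets $t=t_*$. □

We now return to a general $\Omega$ and state the main result.

**Theorem 1** *Let $A,B\in\mathbb R^{n\times n}$ and let $\Omega$ be any positive diagonal matrix. The following statements are equivalent:*

(I) *$\{A,B\}$ has the column $\mathcal W$-property;*

(II) *there are an integer $m$ and splittings of $A$ and $B$ for which Method 2 is exact.*

*If $A$, $B$ and $\Omega$ are rational, the splittings in (II) can be chosen rational.*

*Proof* After replacing $B$ by $B\Omega$, we may assume $\Omega=I$.

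Assume (I). We use induction on $n$. The reduced pair has an exact schedule, by the induction hypothesis or, for $n=1$, trivially. Let $\varepsilon$ be given by Lemma 4. Lemma 5 yields an $\varepsilon/2$-contracting schedule, and Lemma 2(iii) then yields a nonsingular rational $\varepsilon$-contracting schedule $\mathcal Q$. The schedule (6) is nonsingular and exact, and it is rational if the data are rational.

Assume (II), and let $\Phi_q$ be the map $x^{(0)}\mapsto x^{(1)}$. Since $F$ is $L$-Lipschitz, induction over the steps gives a constant $\Gamma$, independent of $q$ and $x$, such that

$$\|\Phi_q(x)-x\|\le\Gamma\|F(x)\|.$$

Suppose that a column representative $C=C(\delta)$ is singular. Take $x=2\delta-e$, a vector $y$ outside the range of $C$, and $q=-Cx+\epsilon y$. Then $F(x)=\epsilon y$. For small $\epsilon>0$, the point $\Phi_q(x)$ lies in the same open orthant as $x$. Hence

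$$F(\Phi_q(x))=C(\Phi_q(x)-x)+\epsilon y\ne0,$$

which contradicts exactness.

All column representatives are therefore nonsingular, and for every $q$ the map $F$ has at most one zero in each closed orthant. The zero set of $F$ is also the image of $\mathbb R^n$ under the continuous map $\Phi_q$. Being finite, nonempty and connected, it is a single point. Lemma 1 now gives (I). □

Next, we bound the number of steps. Let $\{A,B\}$ have the column $\mathcal W$-property. For a column representative $C$ of $\{A,B\}$, let $C_j^A$ and $C_j^B$ be obtained by setting its $j$th column to $a_j$ and $b_j$, respectively. Define

$$\Omega_0=\operatorname{diag}(\omega_1^0,\dots,\omega_n^0),\qquad\omega_j^0=\max_C\frac{\det C_j^A}{\det C_j^B}.$$

**Theorem 2** *Let $\{A,B\}$ have the column $\mathcal W$-property and let $\Omega\ge\Omega_0$. Then there are splittings for which Method 2 is exact and*

$$m\le3n3^n+\tfrac32n(3^n-1)<\tfrac92n3^n.$$

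*Proof* The inequality $\Omega\ge\Omega_0$ is condition (D) for $\{A,B\Omega\}$. Lemma 6 gives a $0$-contracting schedule of length $\ell_n$. By Lemma 2(iii), the schedule $\mathcal Q$ in Lemma 4 can be taken nonsingular and of length $\ell_n$. It occurs $n$ times in (6). □

**Corollary 1** *Let $B=I$ and let $\Omega$ be a positive diagonal matrix. Then $A$ is a $P$-matrix if and only if some instance of Method 2 is exact. If $A$ is symmetric positive definite or a nonsingular $M$-matrix, and $\Omega\ge D_A$, then $m<\frac92n3^n$ steps suffice.*

*Proof* The determinants of the column representatives are the principal minors of $A$, together with $1$. The ratios defining $\omega_j^0$ are the Schur complements $a_{jj}-A_{jJ}A_{JJ}^{-1}A_{Jj}$ with $j\notin J$. In both classes these are at most $a_{jj}$, with equality for $J=\emptyset$. Hence $\Omega_0=D_A$. □

**Corollary 2** *Let $G,H\in\mathbb R^{n\times n}$. The absolute value equation $Gx-H|x|=b$ is uniquely solvable for every $b$ if and only if there are nonsingular matrices $R_1,\dots,R_m$ such that the steps $x\leftarrow x-R_i(Gx-H|x|-b)$ end at a solution for every $b$ and every initial vector.*

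*Proof* Apply Lemma 1 and Theorem 1 with $A=G-H$, $B=G+H$, $\Omega=I$ and $q=-b$. □

**Remark 1** The recursion on the last variable in Lemma 6 is in the spirit of Murty's least-index method [14]. The idea of identifying the signs of the largest components first, used in Lemma 4, appears in the finite modulus algorithms of [11, 19]. Those methods test the iterate and then change the problem. Here all sign patterns are tried in a fixed order, and (7) limits the damage done by the wrong ones. Note also that Lemma 6 alone does not give a splitting method, because its steps are singular for $n\geq2$. Perturbing them may destroy exactness, and Lemmas 3 and 4 restore it.

We next determine when the two-step method itself can be exact.

**Theorem 3** *Let $\{A,B\}$ have the column $\mathcal W$-property and put $E=A^{-1}B\Omega-I$. There are splittings for which Method 1 is exact if and only if, for every $j$, the $j$th row or the $j$th column of $E$ is zero.*

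*Proof* Let $J$ be the set of indices of the nonzero columns of $E$. We have $f(x)=A(x-Ex^-)$.

Suppose that the rows of $E$ indexed by $J$ vanish. The step with $R=A^{-1}$ is $x\leftarrow Ex^--A^{-1}q$. After one such step, the components indexed by $J$ agree with those of $x^*$. Since $Ex^-$ depends only on these components, a second step gives $x^*$.

Conversely, let $(R_1,R_2)$ be nonsingular and exact, and put $S_i(x)=x-R_if(x)$. The output $S_2(S_1(x)-R_1q)-R_2q$ does not depend on $x$. Moreover, $S_1(0)=0$ and $v=-R_1q$ is arbitrary. Hence

$$S_2(v+S_1(x))=S_2(v)\qquad\text{for all }v,x\in\mathbb R^n. \tag{10}$$

Suppose that $S_1(x)_j\ne0$ for some $x$ and some $j\in J$. Choose $v$ with $v_j=0$ such that $v+S_1(x)$ has no zero component. The map $S_2(v)=(I-R_2A)v+R_2AEv^-$ is differentiable at $v+S_1(x)$. It is not differentiable at $v$, because $R_2AEe_j\neq0$. This contradicts (10).

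Thus $S_1(x)_j=0$ for all $x$ and all $j\in J$. Taking first $x\ge0$ and then $x\le0$, we get $e_j^TR_1A=e_j^T=e_j^TR_1B\Omega$. It follows that $e_j^TR_1=e_j^TA^{-1}$ and $e_j^TE=0$. □

Finally, we show that exponential size cannot be avoided with rational splittings. This holds even for an LCP with a strictly diagonally dominant $M$-matrix. By *encoding length* we mean the usual binary size of a rational matrix [16].

**Theorem 4** *Let $\tau=2^{-n-1}$, $w=(1,2,\dots,2^{n-1})^T$, $A=I-\tau ew^T$ and $B=I$. Suppose that Method 2 is exact for some $\Omega$ and some splittings. Then $m\ge n$. If $\Omega,M_1,\dots,M_m$ are rational, their total encoding length is at least $c_02^n$, where $c_0>0$ is an absolute constant.*

*Proof* Since $\tau w^Te<\frac12$, the matrix $A$ is a strictly diagonally dominant $M$-matrix.

Let $\delta\in\{0,1\}^n$ and $C=C(\delta)$. Choose $q$ so that $x^*=2\delta-e$. Near $x^*$, each step multiplies the error by $I-R_iC$, so exactness gives $(I-R_mC)\cdots(I-R_1C)=0$. Telescoping this product yields

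$$C(\delta)^{-1}=\sum_{i=1}^m\big(I-R_mC(\delta)\big)\cdots\big(I-R_{i+1}C(\delta)\big)R_i. \tag{11}$$

On the other hand, $C(\delta)=(I-\tau ew^T\Delta)(\Delta+\Omega(I-\Delta))$. Consequently,

$$1+\tau w^T\Delta\,C(\delta)^{-1}e=\frac1{1-\tau w^T\delta},\qquad\det C(\delta)=(1-\tau w^T\delta)\prod_{\delta_j=0}\omega_j. \tag{12}$$

By (11) and (12), the function $(1-\tau w^T\delta)^{-1}$ agrees on $\{0,1\}^n$ with a polynomial of degree at most $m$. Expand it as $\sum_k(\tau w^T\delta)^k$ and reduce by $\delta_j^2=\delta_j$. All coefficients are nonnegative, and that of $\delta_1\cdots\delta_n$ is positive. The multilinear representation of a function on $\{0,1\}^n$ is unique, so $m\ge n$.

Now suppose that $\Omega$ and the $M_i$ are rational, with total encoding length $S$. Let $N$ be the product of the denominators of all their entries and of the absolute values of the numerators of the $\det M_i$. The encoding length of a determinant is less than twice that of the matrix [16, Theorem 3.2], so $\log_2N\le3S$.

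Suppose that an odd prime $p\le2^{n+1}$ does not divide $N$. Then no entry of $\Omega$, $C(\delta)$ or $R_i=2M_i^{-1}$ has a denominator divisible by $p$. By (11), the same holds for $C(\delta)^{-1}$. Hence $p$ does not divide the numerator of any $\det C(\delta)$.

However, $2^{n+1}-w^T\delta$ runs through all integers from $2^n+1$ to $2^{n+1}$, and one of them is a multiple of $p$. This contradicts (12). Thus $N$ is divisible by every odd prime up to $2^{n+1}$. By Chebyshev's estimate [10, Theorem 414], the sum $\sum_{p\le X}\log p$ has the order of magnitude $X$, and the result follows. □

**Remark 2** The matrix $A$ in Theorem 4 has encoding length $O(n^3)$, and exact rational splittings exist by Theorem 1. If $\Omega$ and each $M_i$ have encoding length polynomial in $n$, then $m$ must be exponential. The degree argument and the argument with primes are adapted from lower bounds for subset-sum equations in proof complexity [1, 8].

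## 4 Examples

The following examples can be checked by hand in exact arithmetic.

**Example 1** Let $n=1$, $A=a>0$, $B=b>0$ and $\Omega=\omega>a/b$. The schedule of Lemma 6 is

$$R_1=\frac1{b\omega},\qquad R_2=\frac1a,\qquad R_3=\frac1{b\omega},$$

and it is nonsingular. By Theorem 3, two steps cannot be exact. The least possible number of steps is therefore three.

**Example 2** Let

$$A=\begin{pmatrix}1&-\beta\\-\beta&1\end{pmatrix},\qquad0<\beta<1,\qquad B=\Omega=I.$$

The matrix $E=A^{-1}-I$ has no zero entry, so Method 1 is never exact. For $\delta\in\{0,1\}^2$, let $S_\delta$ be the step with $R=C(\delta)^{-1}$. Then

$$S_\delta(x)-x^*=C(\delta)^{-1}(I-A)\big[\Delta(x^--(x^*)^-)+(I-\Delta)(x^+-(x^*)^+)\big],$$

where $C(\delta)^{-1}\ge0$ and $I-A\ge0$.

Suppose that $x^*$ lies in the closed orthant containing $2\delta-e$. Then $S_\delta$ maps every point to some $x\ge x^*$. A following step $S_{11}$ gives $x\le x^*$, with equality if $x^*\ge0$. Otherwise we may assume $x_2^*<0$, by symmetry. In that case a step $S_{00}$ gives $x_1=x_1^*$ and keeps $x_2\le x_2^*$, and a second step $S_{00}$ gives $x^*$.

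The four blocks $(S_\delta,S_{11},S_{00},S_{00})$, concatenated in any order, thus form an exact instance of Method 2 with $m=16$. Table 1 shows the block for $\delta=(1,0)$.

**Table 1** Iterates in Example 2 for $\beta=\frac12$, $q=(-1,\frac32)^T$ and $\gamma=2$

| | Input | After $S_{10}$ | After $S_{11}$ | After $S_{00}$ | After $S_{00}$ |
|---|---|---|---|---|---|
| $x^T$ | $(-4,4)$ | $(3,2)$ | $(\frac13,-\frac43)$ | $(1,-\frac43)$ | $(1,-1)$ |
| $F(x)^T$ | $(-7,\frac{11}2)$ | $(1,2)$ | $(-\frac23,0)$ | $(0,-\frac13)$ | $(0,0)$ |

**Example 3** In Examples 1 and 2 of [22], take both diagonal shifts equal and nonnegative. Then $A$ is a nonsingular $M$-matrix and $B$ is its block diagonal part. Every column representative $C$ is a $Z$-matrix with $C\ge A$, and is therefore a nonsingular $M$-matrix [5]. Replacing a column $a_j$ of $C$ by $b_j$ multiplies the determinant by

$$1+e_j^TC^{-1}(b_j-a_j)\ge1.$$

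Hence $\Omega_0\le I=D_AD_B^{-1}$. Theorem 2 therefore applies to all $\Omega\ge D_AD_B^{-1}$, which is the lower bound on the parameter matrix assumed in [22, Theorem 2].

## 5 Conclusions

With suitable fixed splittings, the multi-step modulus-based method is a direct method for every pair with the column $\mathcal W$-property, and for no other pair. For $\Omega\ge\Omega_0$, the number of steps is bounded in terms of $n$ alone. Two steps suffice only for the pairs described in Theorem 3, and exact rational splittings can require exponential encoding length.

Three questions remain open. We do not know whether the number of steps can be bounded in terms of $n$ for every $\Omega$. For splittings with arbitrary real entries, our worst-case bounds $n$ and $\frac92n3^n$ are far apart. Finally, the splitting matrices in Theorem 1 are dense in general, and it would be of interest to know when diagonal or sparse triangular ones suffice.

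## References

1. Alekseev, Y.: A lower bound for polynomial calculus with extension rule. In: 36th Computational Complexity Conference, LIPIcs **200**, Article 21 (2021)
2. Arora, R., Basu, A., Mianjy, P., Mukherjee, A.: Understanding deep neural networks with rectified linear units. In: International Conference on Learning Representations (2018)
3. Bai, Z.-Z.: Modulus-based matrix splitting iteration methods for linear complementarity problems. Numer. Linear Algebra Appl. **17**, 917–933 (2010)
4. Bashirizadeh, M., Hajarian, M.: Two-step two-sweep modulus-based matrix splitting iteration method for linear complementarity problems. Numer. Math. Theor. Meth. Appl. **15**, 592–619 (2022)
5. Berman, A., Plemmons, R.J.: Nonnegative Matrices in the Mathematical Sciences. SIAM, Philadelphia (1994)
6. Brugnano, L., Casulli, V.: Iterative solution of piecewise linear systems. SIAM J. Sci. Comput. **30**, 463–472 (2008)
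7. Chen, C., Xia, Y.: Linear flip complexity of the Gauss–Southwell rule for absolute value equations. arXiv:2609.12763 (2026)
8. Forbes, M.A., Shpilka, A., Tzameret, I., Wigderson, A.: Proof complexity lower bounds from algebraic circuit complexity. Theory Comput. **17**, Article 10 (2021)
9. Guo, C.-H.: Comments on finite termination of the generalized Newton method for absolute value equations. arXiv:2401.12407 (2024)
10. Hardy, G.H., Wright, E.M.: An Introduction to the Theory of Numbers, 5th edn. Oxford University Press, Oxford (1979)
11. Kappel, N.W., Watson, L.T.: Iterative algorithms for the linear complementarity problem. Int. J. Comput. Math. **19**, 273–297 (1986)
12. Kumar, B., Sengar, A.K.S., Deepmala: Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: a review. arXiv:2611.23948 (2026)
13. Mezzadri, F., Galligani, E.: Modulus-based matrix splitting methods for horizontal linear complementarity problems. Numer. Algorithms **83**, 201–219 (2020)
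14. Murty, K.G.: Note on a Bard-type scheme for solving the complementarity problem. Opsearch **11**, 123–130 (1974)
15. Rohn, J.: Systems of linear interval equations. Linear Algebra Appl. **126**, 39–78 (1989)
16. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
17. Sznajder, R., Gowda, M.S.: Generalizations of $P_0$- and $P$-properties; extended vertical and horizontal linear complementarity problems. Linear Algebra Appl. **223/224**, 695–715 (1995)
18. Tang, J., Zheng, W., Chen, C., Yu, D., Han, D.: On finite termination of the generalized Newton method for solving absolute value equations. arXiv:2207.04492 (2022)
19. van Bokhoven, W.M.G.: Piecewise-Linear Modelling and Analysis. Ph.D. thesis, Eindhoven University of Technology (1981)
20. Zhang, L.-L.: Two-step modulus-based matrix splitting iteration method for linear complementarity problems. Numer. Algorithms **57**, 83–99 (2011)
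21. Zheng, H., Vong, S.: On convergence of the modulus-based matrix splitting iteration method for horizontal linear complementarity problems of $H_+$-matrices. Appl. Math. Comput. **369**, 124890 (2020)
22. Zheng, H., Vong, S.: A two-step modulus-based matrix splitting iteration method for horizontal linear complementarity problems. Numer. Algorithms **86**, 1791–1810 (2021)
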